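# Using Any I.I.D. Method on Heterogeneous Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** A decision-maker has independent but non-identically distributed data and a convex model linking each observation's distribution to the future. This paper shows that she can use any method designed for i.i.d. data at asymptotically no cost. She first replaces a vanishing fraction of the sample with draws from one randomly chosen distribution. The result is nearly an i.i.d. sample from the same model, so coverage, precision and regret guarantees carry over, even under partial identification. With $k$ outcomes and $N$ observations, the largest increase in minimax regret caused by heterogeneity is of order $\min\{1,k/\sqrt N\}$, up to a factor $\sqrt{\log N}$. It vanishes if and only if $k=o(\sqrt N)$.

## 1 Introduction

A decision-maker (DM) who is concerned with robustness rarely believes that her observations share one distribution. Yet most of the methods available to her assume that they do. Cheng (2023) studies such a DM. He shows that data improve her maxmin decision under the true law, in all monotone decision problems, when her revised set of laws is a refinement that accommodates the truth. To construct such sets, he shows that the i.i.d. chi-square region remains asymptotically valid for independent, non-identical data. He also suggests that his technique can be used with other standard i.i.d. procedures.

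This paper asks whether *every* i.i.d. method can be adapted to heterogeneous data, and what the adaptation must cost. Some change is needed, as the following example shows.

**Example.** A platform records whether each of $N$ users likes a movie, with $N$ even. Under any i.i.d. law, the share of likes equals exactly $1/2$ with probability $O(N^{-1/2})$. A method may therefore do anything on that event and remain asymptotically valid. But suppose users alternate between a segment that always likes the movie and one that never does. Then the event is certain.

Heterogeneity removes sampling noise, and a method may rely on that noise being present. Chi-square regions do not, but any method that subtracts the i.i.d. sampling variance from a statistic does. The obvious repairs are expensive. Subsampling discards most of the data. Resampling with replacement produces i.i.d. draws from the empirical distribution, which may violate the DM's model, and it adds noise in the informative directions.

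The repair proposed here adds noise only in directions along which the model lets marginals vary without changing the future.

**Example (continued).** Suppose the model allows any probability of a like. The platform draws a single number $q$, the average of two independent uniform numbers in $[0,1]$. It replaces each rating, with probability $\gamma$, by a coin flip with bias $q$, and shuffles. The randomness of $q$ spreads the count over a range of order $\gamma N$, which hides the missing noise once $\gamma\gg N^{-1/2}$. The new sample is within total variation distance $2/(\gamma^2N)$ of a mixture of i.i.d. samples.

Theorem 1 does this in every convex model, with error $2d^2/(\gamma^2N)$. Here $d\le k-1$ is the number of directions in which marginals can vary. The i.i.d. laws obtained belong to the original model, and their common future law is a *known* affine function of the true one. Theorem 2 gives a second construction with error $O(N^{-1/2})$.

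It follows that any i.i.d. revision rule can be used with the same sample size, almost the same coverage and almost the same precision (Theorem 3). Minimax regret rises by at most $O(d\sqrt{\log N/N})$, uniformly over convex models and bounded decision problems (Theorem 4). No smoothness or point identification is required, and the i.i.d. method is treated as a black box.

Theorem 5 is a converse that applies to all procedures. In some convex models heterogeneity raises minimax regret by at least a constant times $\min\{1,k/\sqrt N\}$. Heterogeneity is therefore asymptotically free, uniformly over convex models, exactly when $k=o(\sqrt N)$.

**Outline.** Section 2 describes the environment. Section 3 constructs the augmented sample. Section 4 treats revision rules and regret. Section 5 gives two applications, and Section 6 discusses earlier work. Proofs appear in Appendix A.

## 2 The Decision Environment

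Let $S$ be a set of $k\ge2$ outcomes. The DM observes $\omega^N\in S^N$, $N\ge2$, whose components are independent with marginals $P_1,\dots,P_N$. Write $\bar P=N^{-1}\sum_iP_i$. Her payoff depends on a future state in a finite set $\Omega'$, with law $Q$. A *data-generating process* (DGP) is a list $(P_1,\dots,P_N,Q)$.

An act is a function $f:\Omega'\to\mathbb R$, with expected payoff $W(f,Q)$. A decision problem $D$ is a nonempty compact set of acts. The DM knows that the true DGP lies in an initial set $\mathcal P$. As in Cheng (2023), her benchmark decision $c(D)$ maximizes the worst-case payoff over $\mathcal P$. Her data-revised decision $c(D,\omega^N)$ does so over a revised set $\mathcal P(\omega^N)\subseteq\mathcal P$, with ties resolved in favor of $c(D)$. All rules may randomize.

**Definition 1.** A **convex model** is a nonempty compact convex set $M\subseteq\Delta(S)\times\Delta(\Omega')$. Its *fiber* over $Q$ is $M(Q)=\{p:(p,Q)\in M\}$. A DGP is **compatible** with $M$ if $P_i\in M(Q)$ for every $i$.

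Every DGP in $\mathcal P$ is assumed to be compatible with $M$. This can always be arranged by taking $M$ to be the closed convex hull of the pairs $(P_i,Q)$ that occur in $\mathcal P$. An *i.i.d. guarantee* means a guarantee that holds when the sample has law $p^{\otimes N}$ and the future has law $Q$, for every $(p,Q)\in M$.

Let
$$\mathcal N=\{p-p':\ p,p'\in M(Q)\text{ for some }Q\},\qquad L=\operatorname{span}\mathcal N,\qquad d=\dim L .$$
I call $d\le k-1$ the *dimension of heterogeneity*. If $d=0$, every compatible DGP is i.i.d., so assume $d\ge1$. Each fiber lies in a translate of $L$.

## 3 Making the Sample I.I.D.

**Definition 2.** An **augmentation** consists of a rate $\gamma\in(0,1)$, an anchor $Q_0$, and a probability measure $\nu$ on $M(Q_0)$. It transforms the sample in three steps.

1. Draw one distribution $q\sim\nu$.
2. Independently with probability $\gamma$, replace each observation by a fresh draw from $q$.
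3. Permute the observations uniformly at random.

It has **error $\delta$** if, under every compatible DGP, the law of the resulting sample $\tilde\omega^N$ is within total variation distance $\delta$ of some mixture of the laws
$$\big((1-\gamma)\bar P+\gamma q\big)^{\otimes N},\qquad q\in M(Q_0).$$

Write $Q_\gamma=(1-\gamma)Q+\gamma Q_0$. By convexity,
$$\big((1-\gamma)\bar P+\gamma q,\ Q_\gamma\big)\in M\qquad\text{for all }q\in M(Q_0).\tag{1}$$
Thus every component of the mixture is an i.i.d. DGP in the model, and all components have the same future law $Q_\gamma$. Since $\gamma$ and $Q_0$ are known, learning $Q_\gamma$ is the same as learning $Q$.

The difficulty is that a single fiber must supply enough noise to hide the heterogeneity allowed by all the others. A largest fiber does so.

**Definition 3.** The **uniform augmentation** chooses $Q_0$ to maximize the $d$-dimensional volume of $M(Q_0)$. It sets $q=(U+U')/2$, with $U,U'$ independent and uniform on $M(Q_0)$.

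**Theorem 1.** *For every convex model, every $N$ and every $\gamma\in(0,1)$, the uniform augmentation has error*
$$\delta=\frac{2d^2}{\gamma^2N}.$$

The proof has two steps. First, heterogeneity changes the law of a shuffled sample only through second derivatives in the directions $P_i-P_j$. Integration by parts moves these derivatives onto the law of $q$. Second, maximality of the fiber bounds the cost of each derivative by a multiple of $d$.

A Gaussian choice of $q$ allows the second-order term to be cancelled rather than bounded.

**Theorem 2.** *There is an absolute constant $C$ with the following property. If $\gamma=16\,d\sqrt{\log N/N}<1$, then the model has an augmentation with rate $\gamma$ and error $C/\sqrt N$.*

Both constructions depend only on $M$, $N$ and $\gamma$. Neither depends on the decision problem or on the method to be applied afterward.

## 4 Revision Rules and Regret

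### 4.1 Accommodating the Truth

Let $\mathcal C$ be any rule that maps samples to sets of future laws. Given an augmentation, define
$$\mathcal P(\omega^N)=\{(P_1,\dots,P_N,Q)\in\mathcal P:\ Q_\gamma\in\mathcal C(\tilde\omega^N)\},$$
and keep $\mathcal P$ if this set is empty. Measure precision by any seminorm $\|\cdot\|$ on differences of future laws. A decision problem is *monotone* if all its acts are non-negative affine transformations of one act.

**Theorem 3.** *Suppose $\mathcal C$ has the following i.i.d. guarantee: with probability at least $1-\alpha$, it contains $Q$ and has diameter at most $\rho\in[0,\infty]$. Use an augmentation with rate $\gamma$ and error $\delta$. Then under every DGP in $\mathcal P$, with probability at least $1-\alpha-\delta$, all of the following hold.*

*(i) The revised set contains the true DGP, and its future laws have diameter at most $\rho/(1-\gamma)$.*

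*(ii) $W(c(D,\omega^N),Q)\ge W(c(D),Q)$ for every monotone $D$.*

*(iii) $W(c(D,\omega^N),Q)\ge\max_{f\in D}W(f,Q)-\rho/(1-\gamma)$ for every $D$ whose acts satisfy $|W(f,Q')-W(f,Q'')|\le\|Q'-Q''\|$ for all $Q',Q''$.*

When $d=o(\sqrt N)$, both $\gamma$ and $\delta$ can be taken to vanish. Any precision attainable with i.i.d. data is then attainable with heterogeneous data, up to a factor $1+o(1)$ and a vanishing loss of coverage. This holds however fast or slowly $\rho$ shrinks.

**Remark 1.** Coverage alone needs no convexity across future laws. For each $Q$, let $K_Q$ be the closed convex hull of the marginals that $\mathcal P$ pairs with $Q$. Apply Theorem 1 to the model $K_Q\times\{Q\}$. Any level-$\alpha$ test of "the sample is i.i.d. from some $p\in K_Q$" then has level at most $\alpha+2(k-1)^2/(\gamma^2N)$ under heterogeneity. Retaining the future laws that are not rejected gives a valid revised set.

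### 4.2 The Price of Heterogeneity

Now let the acts in $D$ take values in $[0,1]$. The regret of a decision rule $\hat f$ is
$$\max_{f\in D}W(f,Q)-\mathbb E\,W(\hat f,Q).$$
Let $R_N$ be the minimax regret over all DGPs compatible with $M$. Let $r_N\le R_N$ be the minimax regret over the compatible DGPs with $P_1=\dots=P_N$. Both include any loss due to partial identification, so their difference isolates the effect of heterogeneity.

**Theorem 4.** *For every convex model and every such $D$,*
$$R_N-r_N\le\min\Big\{4\Big(\frac{d^2}{N}\Big)^{1/3},\ C'd\sqrt{\frac{\log N}{N}}\Big\},$$
*where $C'$ is an absolute constant. More precisely, applying any rule to the augmented sample gives worst-case regret at most its i.i.d. worst-case regret plus $2\gamma+\delta$.*

No other procedure can do substantially better.

**Theorem 5.** *There are absolute constants $c>0$ and $N_0$ such that, for all $k\ge2$ and $N\ge N_0$, some convex model on $k$ outcomes and some finite $D$ with payoffs in $[0,1]$ satisfy*
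$$R_N-r_N\ge c\min\{1,\,k/\sqrt N\}.$$

In the construction, the DM can bet or hedge on each of many statistics. Hedging pays only when the statistic falls in a narrow window. For each statistic there is also a scenario in which hedging is costly. I.i.d. data cannot keep the statistic inside the window in that scenario, but heterogeneous data can. The DM must then give up either the hedge or part of her payoff.

**Corollary 1.** *Let $k=k_N$. The supremum of $R_N-r_N$ over convex models on $k_N$ outcomes and decision problems with payoffs in $[0,1]$ tends to zero if and only if $k_N=o(\sqrt N)$.*

**Remark 2.** Convexity cannot be dropped. With two outcomes, there are models that are unions of two convex sets, and have convex fibers, for which $R_N-r_N$ stays bounded away from zero. See the end of Section A.5.

The results leave a factor $\sqrt{\log N}$ between the upper and lower bounds. They use independence, and I make no claim for dependent data.

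## 5 Applications

### 5.1 A Bernoulli Model with Nuisance Parameters

In the Bernoulli model of Cheng (2023), each probability of heads equals $(1-\beta)\theta+\beta\psi_i$. The parameter $\theta\in[0,1]$ is common, the $\psi_i\in[0,1]$ are arbitrary, and $\beta\in(0,1]$ is known. Let $Q$ be the probability of heads in the next flip. Every DGP is compatible with
$$M=\{(p,Q)\in[0,1]^2:|p-Q|\le\beta\}.$$

Here a guarantee of improvement transfers with no slack in payoffs, even in non-monotone problems. Let $D$ be convex, as when the DM can randomize, and let $Q_0$ minimize $\max_{f\in D}W(f,Q)$. Augment with $q=(U+U')/2$, where $U,U'$ are independent and uniform on $M(Q_0)$.

**Proposition 1.** *Suppose a rule $\hat f$ has the i.i.d. guarantee that $W(\hat f,Q)\ge W(c(D),Q)$ with probability at least $1-\alpha$. Applied to the augmented sample, it satisfies the same inequality with probability at least $1-\alpha-8/(\gamma^2N)$ under every compatible DGP.*

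### 5.2 Marginals Near the Future Distribution

Besbes, Ma and Mouchtaki (2022) assume that each past marginal lies within a known distance of the future one. Take $\Omega'=S$ and
$$M=\{(p,Q):\ Q\in\mathcal Q,\ \operatorname{dist}(p,Q)\le\epsilon\},$$
with $\mathcal Q$ compact and convex. This is a convex model for the total variation, Kolmogorov and Wasserstein distances, and for relative entropy.

By Theorem 4, minimax regret with $N$ different historical distributions exceeds minimax regret with a single unknown one by at most $C'k\sqrt{\log N/N}$. The bound is uniform in $\epsilon$, $\mathcal Q$ and the decision problem. It therefore also covers small radii and local problems, where sampling error matters as much as the lack of identification.

## 6 Related Literature

The closest work is Cheng (2023), whose Theorem 6 treats the chi-square region asymptotically, with $k$ fixed. It rests on a covariance comparison. Hoeffding (1956) gives an exact comparison for intervals when $k=2$, and Fogarty (2026) compares Gaussian probabilities of convex sets. These results concern convex acceptance regions and need no randomization. Theorems 1–4 apply to arbitrary methods. Cheng's impossibility result for exact improvement in all decision problems is unaffected.

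Several papers compare a product measure with sampling from its average marginal. Montgomery-Smith and Pruss (2001) compare tails of sums up to constants. Han and Niles-Weed (2024) show that, under regularity conditions, a shuffled product measure is within *bounded* chi-square divergence of its i.i.d. counterpart. The finite de Finetti theorem of Diaconis and Freedman (1980) gives a small error, but only for a small subsample. Theorem 1 can be read as a de Finetti theorem at full sample length, with the mixing measure kept inside the model. Garg et al. (2023) show that, on large alphabets, some testing problems are much harder with non-identical samples.

Adding synthetic observations and shuffling resembles the blurring technique of Lami (2024), which adds copies of a fixed state to study error exponents. Here the randomness of $q$ is essential. The pairwise interpolation in Lemma A.1 is a standard device in the spirit of Hoeffding (1956). The choice of a largest fiber adapts the familiar maximal-volume argument of convex geometry.

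On the decision side, Besbes, Ma and Mouchtaki (2022) reduce heterogeneous histories to a single historical distribution in the large-sample limit. Foster et al. (2022) and Chen and Rakhlin (2025) allow adaptive and interactive environments. Their upper and lower bounds differ by factors that depend on the number of decisions or models. Fixed and random nuisance parameters have been compared since Neyman and Scott (1948), notably in regular semiparametric models by Pfanzagl (1993) and Strasser (1996). I know of no earlier comparison with leading constant one that is uniform over convex models, or of a matching lower bound.

## Appendix A: Proofs of Results

### A.1 Two Identities

Fix a compatible DGP and an event $E\subseteq S^N$. Let $\varphi(x)$ be the probability that a uniformly permuted $x$ lies in $E$. For vectors $r_1,\dots,r_N\in\mathbb R^S$, put
$$\Phi(r_1,\dots,r_N)=\sum_{x\in S^N}\varphi(x)\prod_i r_i(x_i).$$
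This form is symmetric and multilinear, and it lies in $[0,1]$ on probability vectors. For $t\in[0,1]$, set
$$P_i^t=\bar P+t(P_i-\bar P),\qquad r_i=(1-\gamma)P_i^t+\gamma q,\qquad F_t(q)=\Phi(r_1,\dots,r_N).$$
Then $F_1(q)$ is the probability that $\tilde\omega^N\in E$ given $q$. Likewise, $F_0(q)$ is the probability of $E$ under $((1-\gamma)\bar P+\gamma q)^{\otimes N}$.

Write $v_{ij}=P_i-P_j\in\mathcal N$. Let $r_{-ij}$ be the list of the $r$'s with entries $i$ and $j$ omitted. The symbol $\partial_v$ denotes differentiation in $q$ along $v$.

**Lemma A.1.**
$$\frac{\partial F_t}{\partial t}=-\frac{t(1-\gamma)^2}{N}\sum_{i<j}\Phi(v_{ij},v_{ij},r_{-ij}).$$

*Proof.* Since $P_i-\bar P=N^{-1}\sum_jv_{ij}$, the derivative is
$$\frac{1-\gamma}{N}\sum_{i\ne j}\Phi(v_{ij},r_j,r_{-ij})=\frac{1-\gamma}{N}\sum_{i<j}\Phi(v_{ij},r_j-r_i,r_{-ij}).$$
Now use $r_j-r_i=-t(1-\gamma)v_{ij}$. ∎

**Lemma A.2.** *Let $J$ be a set of $N-h$ indices. There are a random integer $B\sim\mathrm{Bin}(N-h,\gamma)$ and a random polynomial $G$, with $0\le G\le1$ on $\Delta(S)$, such that*
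$$\Phi(v_1,\dots,v_h,r_J)=\mathbb E\,\frac{\partial_{v_1}\cdots\partial_{v_h}G(q)}{(B+1)\cdots(B+h)}\qquad\text{for all }q,$$
*and*
$$\mathbb E\,\frac1{(B+1)\cdots(B+h)}\le\frac1{\gamma^hN(N-1)\cdots(N-h+1)}.$$

*Proof.* Select each index of $J$ independently with probability $\gamma$, and let $B$ be the number selected. Let $G(q)$ be $\Phi$ evaluated at $B+h$ copies of $q$ and at the unselected $P_i^t$, $i\in J$. Differentiating $h$ times replaces $h$ copies of $q$ by $v_1,\dots,v_h$ and multiplies by $(B+1)\cdots(B+h)$. Averaging over the selection gives the identity, by multilinearity. The last expectation equals the stated bound times $\Pr(\mathrm{Bin}(N,\gamma)\ge h)$. ∎

### A.2 Proof of Theorem 1

Choose $d$ linearly independent elements of $\mathcal N$, each a segment in some fiber. The average of these segments is a $d$-dimensional parallelotope contained in one fiber. So the maximal volume is positive. It is attained because $M$ is compact, which makes the volume of the fiber upper semicontinuous. Let $K=M(Q_0)$.

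**Lemma A.3.** *If $U$ is uniform on $K$, $v\in\mathcal N$ and $G$ is a polynomial, then*
$$|\mathbb E\,\partial_vG(U)|\le d\,\big(\max_KG-\min_KG\big).$$

*Proof.* Let $v=p-p'\ne0$ with $p,p'\in M(Q)$. Let $A$ be $|v|$ times the $(d-1)$-dimensional volume of the orthogonal projection of $K$ along $v$. By convexity, the set $(1-s)K+s[p',p]$ lies in the fiber over $(1-s)Q_0+sQ$. Its volume is therefore at most that of $K$:
$$(1-s)^d\operatorname{vol}K+s(1-s)^{d-1}A\le\operatorname{vol}K.$$
Letting $s\downarrow0$ gives $A\le d\operatorname{vol}K$. Integrating along the chords of $K$ parallel to $v$ gives $|\int_K\partial_vG|\le A(\max_KG-\min_KG)$. ∎

Let $0\le G\le1$ on $K$, and define $G_1(u)=\mathbb E[(\partial_vG)((U+u)/2)]$. Lemma A.3, applied to $G((\cdot+u)/2)$, gives $|G_1|\le2d$ on $K$. A second application gives, for $q=(U+U')/2$,
$$|\mathbb E\,\partial_v^2G(q)|=2\,|\mathbb E\,\partial_vG_1(U')|\le8d^2.$$
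By Lemma A.2 with $h=2$, each term in Lemma A.1 has expectation at most $8d^2/(\gamma^2N(N-1))$ in absolute value. Hence
$$|\mathbb EF_1(q)-\mathbb EF_0(q)|\le\int_0^1\frac tN\binom N2\frac{8d^2}{\gamma^2N(N-1)}\,dt=\frac{2d^2}{\gamma^2N}.$$
This holds for every event $E$. ∎

### A.3 Proof of Theorem 2

All implicit constants are absolute. Since $\gamma<1$, we have $d\le\sqrt N$ and $N\ge3$.

**Step 1: The augmentation.** I use the theorem of Kiefer and Wolfowitz (1960). It states that a compact set spanning a $d$-dimensional space carries a probability measure $\pi$, supported on at most $d(d+1)/2$ points $v_l$, such that $\Sigma=\sum_l\pi_lv_lv_l^\top$ is invertible and $v^\top\Sigma^{-1}v\le d$ on the set.

Apply it to $\mathcal N$, and give $L$ the inner product $\langle x,y\rangle=x^\top\Sigma^{-1}y$. Then
$$|v|^2\le d\ \text{ for }v\in\mathcal N,\qquad x=\sum_l\pi_l\langle v_l,x\rangle v_l\ \text{ for }x\in L.$$
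Write $v_l=p_l-p_l'$ with $p_l,p_l'\in M(Q_l)$, and put
$$q_0=\sum_l\pi_l\frac{p_l+p_l'}2,\qquad Q_0=\sum_l\pi_lQ_l,\qquad \|x\|_*=\max_l|\langle v_l,x\rangle|.$$
If $\|x\|_*\le1/2$, then
$$q_0+x=\sum_l\pi_l\Big[\big(\tfrac12+\langle v_l,x\rangle\big)p_l+\big(\tfrac12-\langle v_l,x\rangle\big)p_l'\Big]\in M(Q_0).$$
Let $\tau^2=d/(\gamma^2N)$. Take $\nu$ to be the law of $q_0+x\mathbf 1\{\|x\|_*\le1/2\}$, where $x\sim N(0,\tau^2I)$ on $L$.

**Step 2: A Gaussian interpolation.** Define
$$H=\frac{(1-\gamma)^2}{\gamma^2N^2(N-1)}\sum_{i<j}v_{ij}\otimes v_{ij},$$
so that $0\preceq H\preceq\tau^2I/2$. Let $x_t$ be centered Gaussian with covariance $\tau^2I-(1-t^2)H$. Each $\langle v_l,x_t\rangle$ has variance at most $\tau^2d=1/(256\log N)$, and there are at most $N$ indices $l$. Thus
$$\Pr(\|x_t\|_*>1/4)\le2N^{-7}.\tag{2}$$

Fix a smooth $\chi_0:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and zero outside $(-1/2,1/2)$. Put $\chi(x)=\prod_l\chi_0(\langle v_l,x\rangle)$ and
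$$\Psi(t)=\mathbb E[\chi(x_t)F_t(q_0+x_t)].$$
By (2), $\Psi(1)$ is within $2N^{-7}$ of $\Pr(\tilde\omega^N\in E)$. Likewise, $\Psi(0)$ is within $2N^{-7}$ of the probability of $E$ under a mixture of the required form. That mixture does not depend on $E$. It remains to show $\Psi'(t)=O(N^{-1/2})$.

**Step 3: Terms that differentiate the cutoff.** Derivatives of $\chi$ of order $h\le3$ along $\mathcal N$ are $O(d^{3h})=O(N^{3h/2})$. On the support of $\chi$, derivatives of order $h$ of $F_t$, and of the polynomials in Lemma A.2, are at most $(2N)^h$. Any term containing a derivative of $\chi$ vanishes unless $\|x_t\|_*>1/4$.

In Step 4 such terms have order at most three, and their coefficients sum to $O(N)$. By (2) they contribute $O(N\cdot N^{9/2}\cdot N^{-7})=O(N^{-3/2})$ in total.

**Step 4: Cancellation.** Differentiating the Gaussian law gives
$$\Psi'(t)=\mathbb E[\chi\,\partial_tF_t]+t\,\mathbb E\operatorname{tr}\big(H\nabla^2(\chi F_t)\big).$$
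Also $\partial_v^2F_t=\gamma^2\sum_{a\ne b}\Phi(v,v,r_{-ab})$. Combining these with Lemma A.1 and Step 3,
$$\Psi'(t)=\frac{t(1-\gamma)^2}{N}\sum_{i<j}\frac1{N(N-1)}\sum_{a\ne b}\mathbb E\Big[\chi\big(\Phi(v_{ij},v_{ij},r_{-ab})-\Phi(v_{ij},v_{ij},r_{-ij})\big)\Big]+O(N^{-3/2}).$$
The lists $r_{-ab}$ and $r_{-ij}$ differ in at most two entries. Each difference is therefore a sum of at most two terms $t(1-\gamma)\Phi(v_{ij},v_{ij},v,r_J)$, with $v\in\mathcal N$ and $|J|=N-3$.

Apply Lemma A.2 with $h=3$, and move $\chi$ inside the derivatives using Step 3. The covariance of $x_t$ is at least $\tau^2I/2$, and $0\le\chi G\le1$. Gaussian integration by parts gives
$$\big|\mathbb E\,\partial_{v_{ij}}^2\partial_v(\chi G)\big|=O\big((d/\tau^2)^{3/2}\big)=O(\gamma^3N^{3/2}).$$
Lemma A.2 multiplies this by $O(\gamma^{-3}N^{-3})$, so each term is $O(N^{-3/2})$. The coefficients sum to $O(N)$. Hence $\Psi'(t)=O(N^{-1/2})$. ∎

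### A.4 Proofs of Theorems 3 and 4 and Proposition 1

**Theorem 3.** Consider the event that $\mathcal C$ contains $Q_\gamma$ and has diameter at most $\rho$. By (1), it has probability at least $1-\alpha$ under every component of the mixture. It therefore has probability at least $1-\alpha-\delta$ under the augmented sample. The map $Q\mapsto Q_\gamma$ multiplies distances by $1-\gamma$, which proves (i).

Part (ii) follows from Theorem 2 of Cheng (2023): in a monotone problem, a revised subset that accommodates the truth gives a true payoff at least that of the benchmark.

For (iii), the true payoff of $c(D,\omega^N)$ is at least its worst-case payoff over the revised set. This is at least the worst-case payoff of the truly optimal act. By (i), the latter is within $\rho/(1-\gamma)$ of that act's true payoff. ∎

**Theorem 4.** Take a rule with i.i.d. worst-case regret $r$. By (1), its regret at $Q_\gamma$, when applied to the augmented sample, is at most $r+\delta$. Each act's payoff differs by at most $\gamma$ between $Q$ and $Q_\gamma$. So its regret at $Q$ is at most $r+2\gamma+\delta$.

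Use Theorem 1 with $\gamma=(2d^2/N)^{1/3}$, or use Theorem 2. If the chosen $\gamma$ is at least one, the corresponding bound is trivial. ∎

**Proposition 1.** Every fiber is an interval of length between $\beta$ and $2\beta$. So Lemma A.3 holds on $M(Q_0)$ with $2$ in place of $d$, and the proof of Theorem 1 gives error $8/(\gamma^2N)$.

Let $\Gamma(Q)=W(\hat f,Q)-W(c(D),Q)$. By the minimax theorem, $c(D)$ is optimal at $Q_0$, so $\Gamma(Q_0)\le0$. With the stated probability,
$$0\le\Gamma(Q_\gamma)=(1-\gamma)\Gamma(Q)+\gamma\Gamma(Q_0).$$
This implies $\Gamma(Q)\ge0$. ∎

### A.5 Proof of Theorem 5

For $N$ i.i.d. signs, let $y$ be their sum divided by $\sqrt N$. There is an absolute constant $C_1$ such that, whatever their mean,
$$\Pr(|y|\le x)\le C_1x\qquad\text{for }N^{-1/2}\le x\le1.\tag{3}$$
If the mean is at most $1/2$ in absolute value, each atom of $y$ has mass $O(N^{-1/2})$. Otherwise, use Chebyshev's inequality.

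Fix a small $b\in(0,1/3]$, to be chosen last, and assume $N\ge b^{-2}$.

**Step 1: The model.** Let $2^\ell$ be the largest power of two not exceeding $\min\{k,\sqrt N\}$, and put $m=2^\ell-1\ge\min\{k,\sqrt N\}/4$. Use $2^\ell$ of the outcomes, identified with $\mathbb F_2^\ell$. Let $u$ be the uniform distribution on them, and let $g_1,\dots,g_m$ be the nonconstant characters. These are $\pm1$-valued and orthonormal under $u$.

Set $a=1/(2\sqrt N)$. For $\sigma\in\{\pm1\}^m$, define
$$s_\sigma^j=a\sum_{l\ne j}\sigma_lg_l,\qquad p_\sigma=u\Big(1+a\sum_l\sigma_lg_l\Big),\qquad p_{\sigma,j}^\pm=u(1+s_\sigma^j)(1\pm g_j).$$
These are probability vectors because $am\le1/2$. Under $p_\sigma$, the mean of $g_l$ is $a\sigma_l$. Under $p_{\sigma,j}^\pm$, we have $g_j=\pm1$ surely, and every other $g_l$ has mean at most $2a$ in absolute value.

There are two kinds of future state: *regular* states $(z,\sigma)$ with $z=\pm1$, and *special* states $(j,\sigma)$ with $1\le j\le m$, treated as distinct. Let $M$ be the convex hull of the following pairs:

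- $p_\sigma$, with the point mass on the regular state $(z,\sigma)$;
- $p_{\sigma,j}^+$ or $p_{\sigma,j}^-$, with the point mass on the special state $(j,\sigma)$.

An act consists of a guess $\hat z=\pm1$ and choices $\alpha_1,\dots,\alpha_m\in\{-1,+1,*\}$, where $*$ is the hedge. Put
$$\eta=\frac m{12\sqrt N},\qquad\Lambda=\frac1{2C_1b},\qquad e(\pm1,t)=\pm t,\qquad e(*,t)=b.$$
The act pays
$$\hat zz+\frac\eta m\sum_je(\alpha_j,\sigma_j)\ \text{ in a regular state},\qquad-\Lambda\mathbf 1\{\alpha_j=*\}\ \text{ in a special state }(j,\sigma).$$
Let $y_j=N^{-1/2}\sum_ig_j(\omega_i)$. Let $Z$ be standard normal with density $\phi$, and put $\rho_0=2\Pr(Z>1/2)>0.6$.

**Step 2: An i.i.d. rule.** Guess $\hat z$ at random. Choose $\alpha_j=*$ if $|y_j|\le b$, and $\alpha_j=\operatorname{sign}y_j$ otherwise.

First suppose $y_j$ is replaced by $t/2+Z$, with $|t|\le1$. The regret on that choice is
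$$\rho(t)=\max\{|t|,b\}-t\,w(t/2)-b\Pr(|t/2+Z|\le b),$$
where $w(x)=\Pr(x+Z>b)-\Pr(x+Z<-b)$.

The function $\rho$ is even, and it is at most $b$ on $[0,b]$. It is increasing on $[b,1]$, because $w(0)=0$, $0\le w'\le2\phi(0)<1$, and the last probability decreases in $t$. Let $\bar\phi(y)=(\phi(y-1/2)+\phi(y+1/2))/2$, which exceeds $1/4$ on $[-b,b]$. Comparison with the rule that never hedges gives
$$\rho(1)=\rho_0-\int_{-b}^b\big(b-\tanh(|y|/2)\big)\bar\phi(y)\,dy\le\rho_0-b^2/4.$$
Hence $\rho(t)\le\rho_0-b^2/4$ for all $|t|\le1$.

Now take any $(p,Q)\in M$. Represent it with weight $\mu$ on special pairs, and let $t_j$ be the mean of $\sigma_j$ among the regular pairs (zero if $\mu=1$). The best payoff is at most
$$(1-\mu)\Big[1+\frac\eta m\sum_j\max\{|t_j|,b\}\Big].$$
The bounds on the means in Step 1 give
$$\frac1m\sum_j\sqrt N\,|\mathbb E_pg_j-at_j|\le\mu\Big(\frac{\sqrt N}m+\frac32\Big)\le\frac{3\mu\sqrt N}m.$$
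By Pinsker's inequality, the law of $y_j$ is within total variation distance $\sqrt N|\mathbb E_pg_j-at_j|$ of its law when the signs have mean $at_j$. Changing to those laws alters the expected payoff from regular states by at most $6\eta\mu\sqrt N/m=\mu/2$.

By (3), special states cost at most $\mu\Lambda C_1b=\mu/2$. The Berry–Esseen theorem now bounds the regret by $(1-\mu)[1+\eta(\rho_0-b^2/4+O(N^{-1/2}))]+\mu$. Therefore
$$r_N\le1+\eta\big(\rho_0-b^2/4+O(N^{-1/2})\big).\tag{4}$$

**Step 3: A prior over heterogeneous DGPs.** For each $j$, define an auxiliary law $\mathbb P_j$. Draw $\sigma$ uniformly. Draw i.i.d. signs $\xi_1,\dots,\xi_N$ with mean $a\sigma_j$. Then draw $\omega_i\sim p_{\sigma,j}^{\xi_i}$ independently.

Given $\sigma$, this sample is i.i.d. from $u(1+s_\sigma^j)(1+a\sigma_jg_j)$. The chi-square divergence of $p_\sigma$ from that distribution is at most $4a^4m$. So $\mathbb P_j$ is within total variation distance $\sqrt{m/(8N)}\le N^{-1/4}$ of the law in which $\sigma$ is uniform and the sample is i.i.d. from $p_\sigma$.

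Under $\mathbb P_j$, we have $g_j(\omega_i)=\xi_i$, and the sample depends on $\sigma_j$ only through these signs. Thus
$$\mathbb E_j[\sigma_j\mid\omega^N]=\tanh\big(\sqrt N\,y_j\operatorname{artanh}a\big).$$
When $|y_j|>3b$, this has absolute value at least $\tanh(3b/2)\ge b$, so hedging does not help. By Berry–Esseen, its expected absolute value is $1-\rho_0+O(N^{-1/2})$. Every rule therefore satisfies
$$\mathbb E_j\,e(\alpha_j,\sigma_j)\le1-\rho_0+O(N^{-1/2})+b\,h_j,\qquad h_j=\mathbb P_j(\alpha_j=*,\ |y_j|\le3b).\tag{5}$$

Let $\kappa=\mathbb P_j(|y_j|\le3b)$, which is positive and does not depend on $j$. Set $\lambda=\eta b\kappa/\Lambda$. By (3), $\lambda\le6C_1^2\eta b^3$. Consider the following prior.

- With probability $1-\lambda$, draw a regular state $(z,\sigma)$ uniformly, and let every marginal be $p_\sigma$.
- With probability $\lambda$, draw $j$ uniformly, and draw $(\sigma,\xi)$ from $\mathbb P_j$ conditioned on $|y_j|\le3b$. Use the special state $(j,\sigma)$, and let $P_i=p_{\sigma,j}^{\xi_i}$.

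All these DGPs are compatible with $M$. In the first case the best payoff is $1+\eta$, and the data say nothing about $z$. In the second case the best payoff is zero, and the rule hedges on $j$ with probability $h_j/\kappa$. By (5), the Bayes regret of any rule is at least
$$(1-\lambda)\Big[1+\eta\big(\rho_0-O(N^{-1/4})\big)-\frac{\eta b}m\sum_jh_j\Big]+\frac{\lambda\Lambda}{\kappa m}\sum_jh_j.$$
Since $\lambda\Lambda/\kappa=\eta b$, the terms in $h_j$ have a non-negative sum. Using $1+\eta\rho_0\le2$,
$$R_N\ge1+\eta\big(\rho_0-12C_1^2b^3-O(N^{-1/4})\big).\tag{6}$$

**Step 4: Conclusion.** Choose $b$ so that $12C_1^2b\le1/16$. For $N$ above an absolute constant, (4) and (6) give $R_N-r_N\ge\eta b^2/8$. Payoffs lie in an interval of absolute constant length, so rescaling them to $[0,1]$ proves the theorem. Corollary 1 follows from Theorems 4 and 5. ∎

For Remark 2, take $m=1$ and $\eta=1$. Let the model be the union of the convex hull of the regular pairs and the convex hull of the special pairs. Then only $\mu\in\{0,1\}$ occurs in Step 2. When $\mu=0$ there is no change of mean to pay for, and when $\mu=1$ the regret is at most $1/2$. So (4) still holds, and Step 3 is unchanged.
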